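# The largest attack stability margin attainable with performance-preserving linear privacy filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy filter changes the plant that is seen from the network, and a matching change at the control station can restore the original closed loop exactly. This paper determines how much such filters can add to the tolerance of multiplicative attacks on both links, for linear designs that close the loop through the network. Consider a discrete-time linear time-invariant (LTI) plant with $p$ inputs, $m$ outputs, unstable poles $z_i$ and loop latency $d\ge1$. The supremum of the tolerable attack gain is
$$b^\star=\operatorname{sech}\mu(1/h),\qquad h=\max\Big\{\max_i|z_i|^d,\ \prod_i|z_i|^{1/\min(p,m)}\Big\},$$
where $\mu$ is the Grötzsch modulus. No linear design, time-varying or not, does better against attacks that may vary in time and depend on the design. Periodic designs approach $b^\star$ while reproducing any prescribed stabilizing LTI controller. The plant they present to the network depends on the true one only through $p$, $m$, $d$ and the Jordan form of its unstable part. For plants with one input or one output, the optimum over time-invariant designs is also determined. It can be smaller by a factor exponential in $d$.

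## I. Introduction

In a cyber-physical control system (CPCS), the plant and the control station exchange data over a network. An adversary on that network can learn the plant model, and can inject signals computed from the data it reads. Injections of this kind, called multiplicative attacks, alter the loop dynamics and may destroy stability. Privacy and resilience are usually addressed separately, and in some settings privacy mechanisms are known to weaken security [2].

Resilience is well understood when the signals are sent uncoded. The attack is then an uncertain two-port [3], [4], and the largest tolerable gain is the optimal normalized coprime factor margin of the plant [5]. This margin depends on the gain and the zeros of the plant, and it can be arbitrarily small for fixed unstable poles. For separate errors at the input and output, Gu and Qiu [6] arrived at a two-disk problem and bounded its value within a factor $\sqrt2$.

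Coding changes the picture. Fang et al. [7], [8] showed that static two-way coding of a scalar loop leaves the nominal behavior intact and moves the poles and zeros seen by the attacker. They left dynamic codes, multivariable plants and the defense against attacks on both links to future work [8]. When only one link is imperfect, exact limits are known in terms of the Mahler measure of the plant [9], [10] or of majorization conditions [11], [12]. The most recent of these works, [12], treats LTI coding over parallel Gaussian channels for sources with a cyclic unstable part.

Our starting point is the framework of Li, Ding, Zhong, Zhao and Shi [1]. It contains

- a stability bound for multiplicative attacks on both links [1, Sec. V-B],
- a privacy filter whose effect on the loop is cancelled by a performance-preserving controller [1, Sec. V-C], and
- time-varying pre- and post-filters for moving target defense (MTD) [1, Sec. III-C].

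These three items are studied separately there. However, the attacker acts on the filtered signals, so the filters change the stability bound although they leave the attack-free loop unchanged. The objective of this paper is to find the best bound they can produce. To our knowledge, this question has not been posed before. We first reduce it to a spectral problem, then prove a converse, and finally construct matching designs. The contributions are:

- Proof that no linear design without plant-side output feedback has a margin above $b^\star$ against time-varying attacks (Theorem 1);
- Construction of periodic designs that approach $b^\star$ and preserve a given controller, with no restriction on zeros, repeated poles or poles on the unit circle (Theorem 2);
- Proof that these designs give the same apparent image subspace to all plants with equal $p,m,d$ and similar unstable parts (Corollary 1);
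- Determination of the time-invariant optimum for $\min(p,m)=1$, which shows that a publicly known MTD schedule can raise the margin by an unbounded factor (Theorem 3, Example 2);
- Extension of the formula, for $h>1$, to attacks whose gain is measured against the transmitted signals (Theorem 4).

Several tools are borrowed. The conformal reduction of a scalar margin problem to interpolation follows Khargonekar and Tannenbaum [13], and no novelty is claimed for that step. We also use the calculus of two projections [14], Rota's similarity construction [15] and McNaughton's scheduling rule [16]. Time-sharing among unstable modes is familiar from control over Gaussian networks [17].

**Notations.** Signals are real and defined on $k\ge0$, and spectra $\sigma(\cdot)$ refer to the complexification. $\mathcal S$ is the class of bounded causal linear operators on $\ell_2$. Its subclass $\mathcal S_{\rm per}\supset\mathcal{RH}_\infty$ consists of the periodic systems whose lifted transfer matrices lie in $\mathcal{RH}_\infty$. A *unit* of a class has its inverse in that class. A causal operator with kernel $W(j,k)$ *has delay $d$* if $W(j,k)=0$ for $j<k+d$. This property survives multiplication by causal operators on either side. $\mathbb D$ is the open unit disk, and $\mathcal D$ is the space of exponentially decaying signals.

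## II. Preliminaries and Problem Formulation

### A. Configuration of the control system

The plant $G$ is $m\times p$, with a minimal realization $(A,B,C,0)$ of order $n$. The network latency $d\ge1$ is lumped at its output, so $G$ has delay $d$. Let $G=NM^{-1}=\hat M^{-1}\hat N$, and let $-X^{-1}Y$ be a stabilizing controller, with factors in $\mathcal{RH}_\infty$ satisfying
$$\begin{bmatrix}X&Y\\-\hat N&\hat M\end{bmatrix}\begin{bmatrix}M&-\hat Y\\N&\hat X\end{bmatrix}=I.\tag{1}$$
Then $N$ has delay $d$ and $M$ has a causal inverse. As in [1], the desired loop is
$$\hat My-\hat Nu=r_y,\qquad Xu+Yy=v,\tag{2}$$
where $v$ is the reference and the residual $r_y$ collects disturbances and faults.

Let $A_u$ be the part of $A$ with eigenvalues $z_1,\dots,z_\nu$ in $|z|\ge1$, counted with multiplicity. Put
$$q=\min(p,m),\quad \rho=\max_i|z_i|,\quad \mathfrak m=\prod_i|z_i|,\quad h=\max\{\rho^d,\mathfrak m^{1/q}\},$$
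with $\rho=\mathfrak m=1$ if $\nu=0$.

The network carries $u_c\in\mathbb R^p$ and $y_c\in\mathbb R^m$, to which the attacker adds $a_u$ and $a_y$. The two sites implement
$$\begin{aligned}&\text{plant side:}&&u=T(u_c+a_u),\qquad y_c=\Pi_uu+\Pi_yy,\\&\text{control station:}&&X_cu_c+Y_c(y_c+a_y)=v.\end{aligned}\tag{3}$$
Here $T$ is a pre-filter and $(\Pi_u,\Pi_y)$ is the privacy filter of [1]. The network sees the apparent plant $G_c=N_cM_c^{-1}$, where
$$M_c=T^{-1}M,\qquad N_c=\Pi_uM+\Pi_yN.$$

**Definition 1.** A *design* is a tuple $(T,\Pi_u,\Pi_y,X_c,Y_c)$ in $\mathcal S$ such that $T$ is a unit, $\Pi_u$ has delay $d$, and
$$X_cM_c+Y_cN_c=I.\tag{4}$$
It is *periodic*, or *LTI*, if its members lie in $\mathcal S_{\rm per}$, or in $\mathcal{RH}_\infty$. It *preserves* $(X,Y)$ if
$$X_cT^{-1}+Y_c\Pi_u=X,\qquad Y_c\Pi_y=Y.\tag{5}$$

Condition (4) expresses that the station stabilizes $G_c$, and it follows from (5). Under (5) and without attacks, $(u,y)$ obeys (2) for every $r_y$. Tracking, disturbance rejection and fault tolerance are therefore those of the given controller.

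**Remark 1.** The delay in $\Pi_u$ prevents the filter from bypassing the latency. Configuration (3) has no plant-side path from $y$ to $u$. If such a path were unrestricted, the whole controller could be moved to the plant and the network would no longer be in the loop.

### B. The Grötzsch modulus

For $0<r<1$, the ring $\mathbb D\setminus[0,r]$ is conformally equivalent to the annulus $1<|\zeta|<e^{\mu(r)}$, where [18, Ch. 5]
$$\mu(r)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-r^2})}{\mathcal K(r)},\qquad \mathcal K(r)=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1-r^2\sin^2\vartheta}}.$$
The function $\mu$ decreases continuously from $\infty$ to $\mu(1):=0$. For $t>0$, define
$$\mathcal E_t=\{s:|s|+|1-s|<\cosh t\},\qquad \jmath(\zeta)=\frac{\zeta+2+\zeta^{-1}}4.$$
Since $|\jmath(\zeta)|+|1-\jmath(\zeta)|=\cosh\log|\zeta|$,
$$\jmath(\zeta)\in\mathcal E_t\iff e^{-t}<|\zeta|<e^t.\tag{6}$$

**Lemma 1.** Given $t=\mu(r)>0$, there is a conformal map $\psi$ of $\mathcal E_t$ onto $\mathbb D$ with $\psi(0)=0$ and $\psi(1)=r$. For $1<\gamma<1/r$, there is a real polynomial $\phi$ with $\phi(0)=0$ and $\phi(1)=1$ that maps $|s|\le\gamma$ into $\mathcal E_t$.

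*Proof.* Normalize the Riemann map by $\psi(0)=0$, $\psi'(0)>0$. By symmetry it maps $[0,1]$ onto $[0,\psi(1)]$. The function $\jmath$ maps $1<|\zeta|<e^t$ conformally onto $\mathcal E_t\setminus[0,1]$, so $\mu(\psi(1))=t$. For $\phi$, take a Taylor polynomial of $\psi^{-1}(rs)$ of sufficiently high degree and divide it by its value at $1$. ∎

### C. Problem formulation

Let $w=[u_c+a_u;\,y_c]$ be the network data on the plant side, and let $a=[a_u;\,-a_y]$ be the attack information potential of [1]. The station equation reads $[X_c\ \ Y_c](w-a)=v$. By (1), every plant trajectory has the form $[u;y]=[M;N]\xi+[-\hat Y;\hat X]r_y$. Solving for $\xi$ with (4) gives
$$w=Pa+w_0,\qquad P=\begin{bmatrix}M_c\\N_c\end{bmatrix}\begin{bmatrix}X_c&Y_c\end{bmatrix}=P^2,\tag{7}$$
where $w_0$ is the output of a system in $\mathcal S$ driven by $(v,r_y)$. All signals lie in $\ell_2$ when $a$, $v$ and $r_y$ do.

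Following [1, Sec. IV-B], the attack is $a=\Phi w+\eta$ with $\eta\in\ell_2$. Hence $(I-\Phi P)a=\Phi w_0+\eta$.

**Definition 2.** For square $W\in\mathcal S$, let $\beta(W)$ be the supremum of all $\alpha$ such that $I-\Phi W$ is a unit of $\mathcal S$ for every $\Phi\in\mathcal S$ with $\|\Phi\|\le\alpha$. The *attack stability margin* of a design is $b=\beta(P)$.

The attack is thus measured by $\|\Phi\|$, as in [1, Sec. V-B]. The problem is to find the supremum of $b$ over all designs and over those that preserve a given controller.

## III. Analysis of System Dynamics under Multiplicative Attacks

### A. The margin and the network sensitivities

We begin with a version of the small gain theorem, proved by the usual construction (cf. [19]). Write $W_{[k]}$ for the restriction of $W$ to $\ell_2[k,\infty)$.

**Lemma 2.** Given $W\in\mathcal S$, it holds that $\beta(W)\ge1/\|W\|$. If $\beta(W)>\alpha>0$, then $\|W_{[k]}\|<1/\alpha$ for some $k$. In particular, $\beta(W)=1/\|W\|$ for periodic $W$.

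*Proof.* The first claim follows from the Neumann series. For the second, take $\alpha<\alpha'<\beta(W)$ and suppose $\|W_{[k]}\|\ge1/\alpha$ for all $k$. Choose successive disjoint finite intervals $I_j$, $j\ge1$, and unit vectors $f_j$ supported in $I_j$. This can be done so that the truncation $e_j$ of $Wf_j$ to $I_j$ satisfies $\|e_j\|\ge1/\alpha'$ and $\|Wf_j-e_j\|\le2^{-j}$. The operator
$$\Phi x=\sum_j\frac{\langle x,e_j\rangle}{\|e_j\|^2}f_{j+1}$$
is causal, and $\|\Phi\|\le\alpha'$. Now $I-\Phi W$ maps $f_1+\dots+f_l$, of norm $\sqrt l$, to a vector of norm at most $2+\alpha'$. It has no bounded inverse, which is a contradiction. ∎

Next, introduce the sensitivities of the two links and a product of two involutions,
$$S_u=M_cX_c,\qquad S_y=I-N_cY_c,\qquad U=J(2P-I),\qquad J=\operatorname{diag}(I_p,-I_m).$$

**Lemma 3.** Given a design, it holds that
$$JUJ=U^{-1},\qquad \jmath(U)=\operatorname{diag}(S_u,S_y),\qquad \|P\|=\cosh\log\|U\|.$$

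*Proof.* Since $(2P-I)^2=I$, we have $U^{-1}=(2P-I)J$. The first two identities follow by block multiplication.

Let $c<1$ be the supremum of $|\langle x,x'\rangle|$ over unit vectors $x\in\operatorname{ran}P$ and $x'\in\ker P$. On these subspaces, $P(x+x')=x$ and $(2P-I)(x+x')=x-x'$. Therefore
$$\|P\|^2=\frac1{1-c^2},\qquad \|U\|^2=\|2P-I\|^2=\frac{1+c}{1-c}.$$
Eliminating $c$ gives the third identity. ∎

A design can be rescaled by a block-diagonal unit $D=\operatorname{diag}(D_u,D_y)$:
$$(T,\Pi_u,\Pi_y,X_c,Y_c)\mapsto(TD_u^{-1},\,D_y\Pi_u,\,D_y\Pi_y,\,X_cD_u^{-1},\,Y_cD_y^{-1}).\tag{8}$$
This keeps (4), (5) and the delay condition. It replaces $P$ and $U$ by $DPD^{-1}$ and $DUD^{-1}$. The next lemma shows that rescaling each link separately suffices to bring $\|U\|$ arbitrarily close to its spectral radius.

**Lemma 4.** Given $U\in\mathcal S_{\rm per}$ with $JUJ=U^{-1}$ and spectral radius less than $\kappa$, there is a block-diagonal unit $D$ of $\mathcal S_{\rm per}$, of the same period, with $\|DUD^{-1}\|<\kappa$.

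*Proof.* Identify $U$ and $J$ with their lifted transfer matrices on $|z|=1$. Choose $\kappa_0<\kappa_1<\kappa$ with $\kappa_0$ above the spectral radius. Since $\|U^{-j}\|=\|U^j\|$, the series
$$H=\sum_{j\in\mathbb Z}\kappa_0^{-2|j|}(U^j)^*U^j$$
converges uniformly, and $U^*HU\le\kappa_0^2H$. A sufficiently long symmetric partial sum $H_0\ge I$ is real-rational and satisfies $U^*H_0U\le\kappa_1^2H_0$.

Conjugation by $J$ exchanges the terms $j$ and $-j$. Hence $H_0$ commutes with $J$ and is block diagonal. Spectral factorization of each block [20] gives $H_0=D^*D$ with $D$ a block-diagonal unit of $\mathcal{RH}_\infty$. Multiply each block on the left by a constant orthogonal matrix that makes its value at infinity lower triangular. Then $D$ is the lifting of a causal periodic unit, and $\|DUD^{-1}\|\le\kappa_1$. ∎

### B. A bound for all linear designs

Time-varying sensitivities have no transfer functions to interpolate. We use the growth of finite sections instead.

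**Lemma 5.** Let $S\in\mathcal S$ be $n_S\times n_S$, let $S-I$ have delay $d$, and let $G=K_0+K_1S^{-1}K_2$ with $K_i\in\mathcal S$. Suppose that $\sigma(S)\cup\{0,1\}$ lies in a simply connected domain $\Omega$, and that $\psi:\Omega\to\mathbb D$ is holomorphic with $\psi(0)=0$ and $\psi(1)=r>0$. Then
$$r\rho^d\le1,\qquad r^{n_S}\mathfrak m\le1.$$

*Proof.* We may assume $\rho>1$. By Runge's theorem, functions of $S$ that are holomorphic on $\Omega$ are norm limits of polynomials in $S$, so they are causal. The operator $F=\psi(S)$ has spectral radius less than $1$.

Since $\psi(s)-r$ is divisible by $s-1$, the operator $F-rI$ has delay $d$. Since $\psi(s)=s\psi_1(s)$, we have $S^{-1}=\psi_1(S)F^{-1}$. Here the inverses are causal but possibly unbounded.

Let a subscript $l$ denote truncation to the times $0,\dots,l-1$, which is multiplicative on causal operators. The matrix $H=\sum_{j\ge0}(F_l^j)^*F_l^j$ satisfies $I\le H\le cI$ with $c$ independent of $l$. Factor $H=R^*R$ with $R$ lower triangular. Then $\tilde F=RF_lR^{-1}$ is a contraction, and $\tilde F-rI$ has delay $d$. Two estimates follow.

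(i) The singular values of $\tilde F^{-1}$ are at least $1$, and their product is $r^{-n_Sl}$. So every exterior power of $\tilde F^{-1}$ has norm at most $r^{-n_Sl}$.

(ii) The matrix $Q=(\tilde F-rI)(I-r\tilde F)^{-1}$ is a contraction with delay $d$, so $Q^j=0$ for $jd\ge l$. Hence
$$\|\tilde F^{-1}\|=\|(I+rQ)(rI+Q)^{-1}\|\le2\sum_{j<l/d}r^{-j-1}=O(r^{-l/d}).$$

The block of $G_l$ from the first $n$ input times to the last $n$ output times is $\mathcal OA^{l-2n}\mathcal C$. Here $\mathcal O$ and $\mathcal C$ are the observability and controllability matrices, which have full rank. Let $A_+$ be the part of $A$ with eigenvalues in $|z|>1$. Cancelling $\mathcal O$ and $\mathcal C$ and projecting onto this part gives
$$K'\tilde F^{-1}K''=A_+^{l-2n}+O(1)=A_+^{l-2n}(I+o(1)),$$
with $K'$ and $K''$ bounded uniformly in $l$. Taking norms and using (ii) yields $\rho^l=O(r^{-l/d})$. Taking determinants and using (i) yields $\mathfrak m^l=O(r^{-n_Sl})$. Let $l\to\infty$. ∎

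**Theorem 1.** Given the plant $G$ with latency $d$, every design satisfies
$$b\le b^\star:=\operatorname{sech}\mu(1/h).$$

*Proof.* Each $P_{[k]}$ is a nonzero projection, so $b\le1$ by Lemma 2. This settles $h=1$.

Let $h>1$ and suppose $b>b^\star$. Then $b>\operatorname{sech}t$ for some $t=\mu(r)$ with $1/h<r<1$. By Lemma 2, $\|P_{[k]}\|<\cosh t$ for some $k$. Restricting all operators to $[k,\infty)$ and shifting the origin gives another design for $G$, so we may take $k=0$. Lemma 3 gives $\|U\|=\|U^{-1}\|<e^t$. By (6), the spectra of $S_u$ and $S_y$ lie in $\mathcal E_t$.

It follows from (4) that
$$S_u-I=-M_cY_cN_cM_c^{-1},\qquad S_y-I=-N_cY_c,$$
and both have delay $d$. Moreover,
$$G_cS_u=S_yG_c=N_cX_c,\qquad G=N(X_c+Y_cG_c)T^{-1}.\tag{9}$$
Lemma 5 therefore applies to both $S_u$ and $S_y$, with $\psi$ from Lemma 1. It gives $r\rho^d\le1$ and $r^q\mathfrak m\le1$. This contradicts $rh>1$. ∎

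Theorem 1 does not assume (5). It also covers designs that give up all control performance.

## IV. Attack-Resilient Design and System Privacy

### A. A periodic normal form

The matching design rests on a denominator of small norm that treats the unstable modes in turn.

**Lemma 6.** Given $\gamma>h$, there is a $q\times q$ system $\Theta\in\mathcal S_{\rm per}$ such that $\|\Theta\|\le\gamma$, $\Theta-I$ has delay $d$, and
$$M=T_0\operatorname{diag}(\Theta,I_{p-q})\,V,\qquad\text{the last }p-q\text{ rows of }VY\text{ vanish},\tag{10}$$
for some units $T_0,V$ of $\mathcal S_{\rm per}$. The system $\Theta$ can be chosen to depend only on $q,d,\gamma$ and the similarity class of $A_u$.

*Proof.* **Step 1: reduction to $q$ channels.** We first find units $T_1,V_0$ of $\mathcal{RH}_\infty$ and a $q\times q$ matrix $M_1\in\mathcal{RH}_\infty$ with
$$M=T_1\operatorname{diag}(M_1,I)\,V_0,\qquad\text{the last }p-q\text{ rows of }V_0Y\text{ vanish}.\tag{11}$$
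If $m\ge p$, take $T_1=V_0=I$.

Let $m<p$. Since $\mathcal{RH}_\infty$ is a principal ideal domain [21], the Hermite form of $Y$ provides $V_0$. Let $X_2$ be the last $p-q$ rows of $V_0X$, and write $MV_0^{-1}=[M'\ \ M'']$. By (1), $X_2M'=0$ and $X_2M''=I$. The kernel of $X_2$ is thus a free module of rank $q$, complementary to the range of $M''$. Let the columns of $T'$ be a basis of it. Then $T_1=[T'\ \ M'']$ is a unit and $M'=T'M_1$, which gives (11).

If $\nu=0$, then $M_1$ is a unit and $\Theta=I$ suffices. Assume $\nu\ge1$. The matrices $M$ and $M_1$ have the same nonunit invariant factors, and these determine the Jordan form of the unstable part. Hence $M_1^{-1}$ is the sum of a stable system and a minimal system $C_u(zI-A_u)^{-1}B_u$.

For $u\in\mathcal D$, put $\Gamma u=\sum_kA_u^{-k}B_uu(k)$. The state of the unstable system is
$$A_u^{j-1}\Gamma u-\sum_{k\ge j}A_u^{j-1-k}B_uu(k).$$
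The sum lies in $\mathcal D$, because negative powers of $A_u$ grow at most polynomially. By observability,
$$M_1\mathcal D=\ker\Gamma.\tag{12}$$

**Step 2: the schedule.** Choose $\tau>1$ with $(\tau\rho)^d<\gamma$ and $\tau^\nu\mathfrak m<\gamma^q$, and set $\bar A=\tau A_u$. For a multiple $L$ of $d$, write
$$\bar A^{-L}(\bar A^{-L})^T=\sum_{i=1}^\nu\sigma_i^{-2}o_io_i^T,\qquad n_i=\Big\lceil\frac{\log\sigma_i}{\log\gamma}\Big\rceil,$$
with orthonormal vectors $o_i$. We have $\prod\sigma_i=(\tau^\nu\mathfrak m)^L$ and $\max\sigma_i^{1/L}\to\tau\rho$. We can therefore fix $L\ge\nu$ so large that all $\sigma_i>1$ and
$$n_i\le L/d-2,\qquad\sum_in_i\le q(L-d).$$

A *slot* is a pair $(k,c)$ consisting of a time $0\le k<L-d$ and a channel $1\le c\le q$. Group the slots by $(k\bmod d,\,c)$ into $dq$ lanes of length $L/d-1$, each ordered by time. Concatenate the lanes and give mode $i$ the next $n_i$ slots.

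The times assigned to one mode differ by at least $d$. This is clear within a lane. If a mode occupies the end of one lane and the start of the next, its positions in the two lanes differ by at least $2$, so the times differ by more than $d$.

**Step 3: construction of $\Theta$.** Let $\theta_i=\sigma_i^{-1/n_i}\in[1/\gamma,1)$. Define $g_k\in\mathbb R^{\nu\times q}$ for $0\le k<L$ as follows. If slot $(k,c)$ belongs to mode $i$, and $l_i(k)$ slots of that mode precede time $k$, then column $c$ of $g_k$ is
$$\theta_i^{\,l_i(k)}\sqrt{1-\theta_i^2}\;o_i.$$
All other columns are zero. Extend by $g_{k+L}=\bar A^{-L}g_k$, and put $W_k=\sum_{j\ge k}g_jg_j^T$.

The first $L$ terms of $W_0$ add up to $I-\bar A^{-L}(\bar A^{-L})^T$. By telescoping, $W_0=I$, and thus
$$W_k=\sum_i\theta_i^{2l_i(k)}o_io_i^T,\qquad0\le k\le L.\tag{13}$$
Define a causal kernel by
$$\bar\Theta(k,k)=I,\qquad\bar\Theta(j,k)=-g_j^TW_{k+1}^{-1}g_k\quad(j>k).$$
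It is $L$-periodic, and its lifting has the Schur state matrix $(\bar A^{-L})^T$, so $\bar\Theta\in\mathcal S_{\rm per}$. By (13) and the spacing of the slots, $\bar\Theta-I$ has delay $d$. Directly from the definition,
$$\sum_jg_j\bar\Theta(j,k)=0.\tag{14}$$

By (14), block columns of $\bar\Theta$ at different times are orthogonal. The Gram matrix of block column $k$ is $I+g_k^TW_{k+1}^{-1}g_k$, which is diagonal with entries $1$ or $\theta_i^{-2}$. Hence $\|\bar\Theta\|\le\gamma$.

Set $\Theta(j,k)=\tau^{k-j}\bar\Theta(j,k)$. This is the average of the unitarily equivalent kernels $e^{\mathrm i\vartheta(j-k)}\bar\Theta(j,k)$ against the Poisson measure at $1/\tau$. Therefore $\|\Theta\|\le\gamma$.

For $u\in\mathcal D$, put $\Gamma'u=\sum_k\tau^kg_ku(k)$. We claim that
$$\Theta\mathcal D=\ker\Gamma'.\tag{15}$$
The inclusion $\subset$ follows from (14). Conversely, let $u=\Theta e$. By (14),
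$$\sum_{k<j}\tau^kg_ku(k)=W_j\sum_{k<j}\tau^kW_{k+1}^{-1}g_ke(k),$$
and consequently
$$e(j)=u(j)+\sum_{k<j}\tau^{k-j}g_j^TW_j^{-1}g_k\,u(k).$$
If $u\in\ker\Gamma'$, the last sum equals minus the same sum over $k\ge j$. Its coefficients are then periodic under a joint shift of $(j,k)$ and grow at most polynomially in $k-j$. So $e\in\mathcal D$, which proves (15).

**Step 4: matching $\Gamma$ and $\Gamma'$.** Divide time into blocks of length $L$. On block $l$, the coefficient matrices of $\Gamma$ and $\Gamma'$ are $\Gamma_l=A_u^{-lL}\Gamma_0$ and $\Gamma_l'=A_u^{-lL}\Gamma_0'$. Both have full row rank, so they have right inverses, denoted by $\dagger$.

Let $R_1$ map each even block to the next block by $\Gamma_1^\dagger(\Gamma_0'-\Gamma_0)$ and annihilate the odd blocks. Let $R_2$ map each odd block to the next by $(\Gamma_1')^\dagger(\Gamma_0'-\Gamma_0)$ and annihilate the even blocks. Since $R_1^2=R_2^2=0$, the operator $T_2=(I+R_1)(I+R_2)$ is a unit of $\mathcal S_{\rm per}$.

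Right multiplication of $\Gamma$ by the first factor turns its even coefficients into those of $\Gamma'$. The second factor then does the same for the odd ones. Hence $\Gamma T_2=\Gamma'$.

By (12) and (15), $V_1=\Theta^{-1}T_2^{-1}M_1$ maps $\mathcal D$ bijectively onto itself. Both $V_1$ and its inverse are causal, finite-dimensional and periodic, and their impulse responses decay exponentially. So $V_1$ is a unit. Now (10) holds with $T_0=T_1\operatorname{diag}(T_2,I)$ and $V=\operatorname{diag}(V_1,I)V_0$. ∎

### B. Performance-preserving design

**Theorem 2.** Given the plant $G$ with latency $d$, any controller $(X,Y)$ satisfying (1), and $0<\alpha<b^\star$, there is a periodic design that preserves $(X,Y)$ and has $b>\alpha$. Consequently, $b^\star$ is the supremum of $b$ both over all designs and over the periodic designs that preserve $(X,Y)$.

*Proof.* Write $\alpha=\operatorname{sech}t$ with $t=\mu(r)$, so that $r<1/h$. Choose $h<\gamma<1/r$. Take $\phi(s)=s\phi_1(s)$ from Lemma 1 and $\Theta,T_0,V$ from Lemma 6. Put $Z=\phi_1(\Theta)$. Then
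$$Z\Theta=\Theta Z,\qquad\sigma(Z\Theta)\subset\mathcal E_t,\qquad I-Z\Theta\text{ has delay }d.\tag{16}$$
The last property holds because $1-\phi(s)$ is divisible by $1-s$.

Let $\tilde\Theta=\operatorname{diag}(\Theta,I_{p-q})$ and $\tilde Z=\operatorname{diag}(Z,I_{p-q})$. Let $\Lambda$ be the $p\times m$ matrix with leading block $I_q$ and zeros elsewhere. Define
$$\begin{gathered}T=T_0,\qquad X_c=V^{-1}\tilde Z,\qquad Y_c=V^{-1}\Lambda,\\\Pi_u=\Lambda^T(VX-\tilde ZT_0^{-1}),\qquad\Pi_y=\Lambda^TVY.\end{gathered}\tag{17}$$
By (1) and (10),
$$(VX-\tilde ZT_0^{-1})M=(I-\tilde Z\tilde\Theta)V-VYN.$$
The right side has delay $d$, and its last $p-q$ rows vanish. As $M$ has a causal inverse, the same is true of $VX-\tilde ZT_0^{-1}$. Hence $\Pi_u$ has delay $d$, and $\Lambda\Lambda^T$ acts as the identity on both $VX-\tilde ZT_0^{-1}$ and $VY$. This gives (5).

Substitution in (7) yields
$$P=\begin{bmatrix}\tilde\Theta\\\Lambda^T(I-\tilde Z\tilde\Theta)\end{bmatrix}\begin{bmatrix}\tilde Z&\Lambda\end{bmatrix}.\tag{18}$$
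Thus $S_u=\operatorname{diag}(Z\Theta,I_{p-q})$ and $S_y=\operatorname{diag}(Z\Theta,I_{m-q})$. By (16), Lemma 3 and (6), the spectral radius of $U$ is less than $e^t$. Apply the rescaling (8) with $D$ from Lemma 4. The new design preserves $(X,Y)$ and has $\|P\|<\cosh t$, so $b>\alpha$. The last assertion follows from Theorem 1. ∎

The procedure is summarized below.

> **Algorithm 1: Design for a prescribed margin $\alpha<b^\star$**
>
> 1. Solve $\operatorname{sech}\mu(r)=\alpha$ and choose $\gamma\in(h,1/r)$.
> 2. Schedule the unstable modes and compute $\Theta,T_0,V$ by Lemma 6.
> 3. Compute $\phi$ by Lemma 1 and form (17).
> 4. Rescale the two links by Lemma 4 and (8).

**Remark 2.** Before rescaling, the plant side transmits $y_c=\Lambda^T(Vr_u-\tilde ZT_0^{-1}u)$ with $r_u=Xu+Yy$. This is a masked version of the input residual that serves for attack detection in [1].

**Remark 3.** For $h=1.01$, $2$ and $4$, the margin $b^\star$ is approximately $0.778$, $0.263$ and $0.127$. It is known that $\mu(r)=\log(4/r)+o(1)$ as $r\to0$ and that $\mu(r)\mu(\sqrt{1-r^2})=\pi^2/4$ [18]. Hence
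$$b^\star\sim\frac1{2h}\quad(h\to\infty),\qquad1-b^\star\sim\frac{\pi^4}{8\log^2(h-1)}\quad(h\downarrow1).$$
Even a weak instability therefore costs a substantial part of the margin.

**Example 1.** Let $G=(z-2-\varepsilon)/(z(z-2))$ with $\varepsilon>0$ and $d=1$. Every LTI design with $\Pi_u=0$ has $S_y(2)=0$ and $S_y(2+\varepsilon)=1$. The Schwarz–Pick lemma gives $\|P\|\ge\|S_y\|\ge(3+2\varepsilon)/\varepsilon$, so $b<\varepsilon/3$. This includes the best uncoded controller. With a privacy filter, the margin can be brought arbitrarily close to $b^\star\approx0.263$, for every $\varepsilon$ and without changing the control law.

### C. System-level privacy

In [1], system-level privacy is expressed through the image subspace of the apparent plant. The designs above give this subspace a canonical form.

**Corollary 1.** Given two plants with the same $p,m,d$ and similar matrices $A_u$, a stabilizing LTI controller for each, and $0<\alpha<b^\star$, there are periodic designs that preserve the respective controllers, have $b>\alpha$, and have the same operator $P$. In particular, their apparent image subspaces coincide, and their network signals respond identically to every injected signal $a$.

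*Proof.* The operator (18) is built from $\Theta$ and $\phi$, and $D$ is built from (18). All of them can be chosen the same for both plants. By (4) and (7), the image subspace $[M_c;N_c]\ell_2$ is the range of $P$. ∎

**Remark 4.** The order, stable poles, zeros and gain of the plant are thus removed from the apparent image subspace at no cost in margin. The growth rates $|z_i|$ cannot be removed. For a design of period $L$, the lifted pair $(M_c,N_c)$ is coprime, so the lifted $G_c$ has the poles $z_i^L$. Corollary 1 makes no claim about what can be inferred from the term $w_0$ in (7) with prior knowledge of $v$ or $r_y$.

### D. An application to MTD

Periodic controllers are known to improve gain margins but not optimal weighted sensitivity norms [22]. Here the filters are designed as well, and time variation does improve an induced norm. To quantify this, put $\lambda=z^{-1}$ and
$$\mathsf B(\lambda)=\prod_{i=1}^\nu\frac{1-z_i\lambda}{\bar z_i-\lambda},\qquad\frac1{\mathsf B(\lambda)}=\sum_{j\ge0}c_j\lambda^j.$$
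Factors with $|z_i|=1$ are constants. Let $h_0$ be the norm of the lower triangular Toeplitz matrix with first column $(c_0,\dots,c_{d-1})$.

By the Carathéodory–Fejér theorem [23], $h_0$ is the least supremum norm of a function holomorphic in $\mathbb D$ with these first $d$ Taylor coefficients. The minimum is attained by a real-rational function.

**Theorem 3.** Given a plant with $q=1$, the supremum of $b$ over LTI designs is $\operatorname{sech}\mu(1/h_0)$. It is unchanged if the designs must preserve a given controller.

*Proof.* As before, $b\le1$. Suppose an LTI design has $b>\operatorname{sech}t$ with $t=\mu(r)>0$. Let $S$ be a scalar one among $S_u$ and $S_y$. By Lemmas 2 and 3, $S$ maps $|\lambda|\le1$ into $\mathcal E_t$. Also $S=1+O(\lambda^d)$, and $SG$ is stable by (9).

Since $q=1$, the order of each pole of $G$ equals its multiplicity as an eigenvalue of $A$. Hence $\psi\circ S=\mathsf Bf$ with $\|f\|_\infty\le1$ and $f=r/\mathsf B+O(\lambda^d)$. This gives $rh_0\le1$ and proves the upper bound.

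Conversely, let $h_0<\gamma<1/r$. Form $\mathsf B_\tau$ with $\tau z_i$ in place of $z_i$. For $\tau>1$ close to $1$, its Toeplitz norm is still below $\gamma$. So there is a real-rational $f$ with $\|f\|_\infty\le\gamma$ and $\mathsf B_\tau f=1+O(\lambda^d)$.

The function $\Xi(\lambda)=(\mathsf B_\tau f)(\lambda/\tau)$ has norm at most $\gamma$ and equals $1+O(\lambda^d)$. It vanishes at every $1/z_i$ with the required multiplicity, so it is divisible in $\mathcal{RH}_\infty$ by the scalar $M_1$ in (11). Take
$$\Theta=M_1,\qquad T_0=T_1,\qquad V=V_0,\qquad Z=\phi(\Xi)/M_1.$$
Then (10) and (16) hold. The rest of the proof of Theorem 2 uses only these relations, and it now produces an LTI design. ∎

For $q=d=1$, we have $h_0=\mathfrak m=h$, and time variation brings no advantage. With larger latency the situation changes.

**Example 2.** Let $G=(z-2)^{-d}$, so that $h=2^d$. For $d=2$, we find $(c_0,c_1)=(4,12)$ and $h_0=6+2\sqrt{13}$. The optimal margins are approximately $0.038$ for LTI designs and $0.127$ for periodic ones.

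In general, $1/\mathsf B=(2+3\lambda+6\lambda^2+\cdots)^d$, so $h_0\ge c_{d-1}\ge2d\,3^{d-1}$. By Remark 3, the ratio of the two margins grows at least like $(3/2)^d$. No secrecy of the schedule is needed for this gain.

### E. Attacks driven by the transmitted signals

The basic attack model in [1, Sec. II-D] takes the transmitted pair $[u_c;y_c]=w-Ea$ as its input, where $E=\operatorname{diag}(I_p,0)$. If the attack gain is measured against this pair, the margin is $b'=\beta(P-E)$. For an individual design, $b'$ generally differs from $b$.

**Theorem 4.** Given a plant with $h>1$, the supremum of $b'$ equals $b^\star$, both over all designs and over the periodic designs that preserve a given controller.

*Proof.* Since $2(P-E)=J(U-I)$, we have $\|P-E\|=\|U-I\|/2$. For $t=\mu(r)>0$ and $\kappa=e^t$, put
$$\omega(\zeta)=\frac{\kappa^2\zeta+1}{\zeta+\kappa^2},\qquad\chi(s)=\frac{s\cosh^2t}{s+\sinh^2t}.$$
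Direct computation gives $\omega(1/\zeta)=1/\omega(\zeta)$ and $\jmath\circ\omega=\chi\circ\jmath$. It also gives, for every operator $U$,
$$\kappa^2\|(U+\kappa^2I)x\|^2-\|(\kappa^2U+I)x\|^2=\kappa^2(\kappa^2-1)\big(4\cosh^2t\,\|x\|^2-\|(U-I)x\|^2\big).\tag{19}$$

The real Möbius map $\chi$ fixes $0$ and $1$, and $\chi(\infty)=\cosh^2t$ lies outside the closure of $\mathcal E_t$. Hence $\Omega=\chi^{-1}(\mathcal E_t)$ is bounded and simply connected. Lemma 1 holds for $\Omega$ with the map $\psi\circ\chi$ and the same $r$.

Suppose $\|P-E\|<\cosh t$. The scalar case of (19) gives $|\omega|<\kappa$ on $\sigma(U)$. As $\sigma(U)$ is invariant under inversion, also $|\omega|>1/\kappa$ there. By (6) and Lemma 3, the spectra of $S_u$ and $S_y$ lie in $\Omega$. The proof of Theorem 1, with Lemma 2 applied to $P-E$, now gives $b'\le b^\star$.

Conversely, let $r<1/h$ and form (17) with a polynomial $\phi$ that maps $|s|\le\gamma$ into $\Omega$. Then $1/\kappa<|\omega|<\kappa$ on $\sigma(U)$. In particular, $-\kappa^2\notin\sigma(U)$, so $\omega(U)\in\mathcal S_{\rm per}$, and this operator satisfies the hypotheses of Lemma 4. After the rescaling (8), $\|\omega(U)\|<\kappa$. By (19), $\|P-E\|\le\cosh t$, that is, $b'\ge\operatorname{sech}t$. ∎

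## V. Conclusions

We have determined the largest multiplicative attack gain that a CPCS can tolerate when linear filters are placed at both ends of the network and the loop is closed through it. The margin was first reduced to the location of the sensitivity spectra in an ellipse. A finite-section argument then bounded all time-varying designs, and a periodic schedule of the unstable modes matched the bound. Three properties stand out:

- the optimal margin depends only on $h=\max\{\rho^d,\mathfrak m^{1/q}\}$;
- preserving a given controller costs no margin, and neither does removing the stable poles, zeros and gain from the apparent plant;
- under latency, a public periodic schedule can outperform every time-invariant design by an arbitrarily large factor.

The results concern suprema, and we have not bounded the order, period or gains of the filters that approach them. Nonlinear codes, secret random keys, and multiplicative faults acting together with the attack are not covered.
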